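# A short proof of the quadratic convergence of Newton's method for the largest eigenvalue of an irreducible nonnegative homogeneous polynomial map

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we give a short, self-contained proof of a theorem of Ni and Qi: Newton's method converges locally and quadratically to the positive eigenpair of a nonnegative homogeneous polynomial map whose associated tensor is irreducible. Weak irreducibility is enough. One sign argument for the derivative of the Collatz–Wielandt ratios yields both the existence of the eigenpair and the nonsingularity of the Jacobian. No Perron–Frobenius theorem, linear or nonlinear, is assumed. For irreducible tensors we also recover the quadratic convergence of the line search version when full Newton steps are eventually accepted.

**Keywords** Nonnegative homogeneous polynomial map · Nonnegative tensor · Largest eigenvalue · Newton method · Maximum principle

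## 1 Introduction

The spectral theory of tensors goes back to Lim [6] and Qi [13]. The Perron–Frobenius theorem was carried over to nonnegative tensors in [1] and to nonnegative polynomial maps in [3], and power methods for the largest eigenvalue were studied in [3, 9]. Ni and Qi [10] applied Newton's method to the problem and proved quadratic convergence. Their nonsingularity lemma also underlies the homotopy method of [2]. Positivity preserving Newton–Noda iterations were developed for irreducible third order tensors in [7], for weakly irreducible tensors in [8], and for a more general spectral problem in [15].

Throughout, $P=(P_1,\dots,P_n)^T$ is a nonnegative homogeneous polynomial map of degree $d\ge1$. That is, each $P_i$ is a form of degree $d$ in $x_1,\dots,x_n$ with nonnegative coefficients.

**Definition 1.1** A pair $(\omega,v)\in\mathbb C\times(\mathbb C^n\setminus\{0\})$ is an eigenpair of $P$ if $P(v)=\omega v^{[d]}$, where $v^{[d]}=(v_1^d,\dots,v_n^d)^T$.

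The associated semi-symmetric tensor of $P$ is $\mathcal A=(a_{ii_1\dots i_d})$, where $a_{ii_1\dots i_d}$ is the coefficient of $x_{i_1}\cdots x_{i_d}$ in $P_i$ divided by the number of distinct orderings of $(i_1,\dots,i_d)$. It is irreducible if, for every nonempty proper subset $I$ of $N=\{1,\dots,n\}$,

$$a_{ii_1\dots i_d}>0\quad\text{for some } i\in I \text{ and } i_1,\dots,i_d\notin I. \tag{1.1}$$

The main theorem of [10], Theorem 4.1 there, states that under this condition Newton's method for the normalized eigenvalue equations converges quadratically from every point near the positive solution. The real work is to show that this solution exists and that the Jacobian there is nonsingular.

The arguments known to us use a separate Perron–Frobenius theory for each task. In [10] the solution is taken from [3], which rests on theorems about monotone homogeneous maps [4, 11]. The Jacobian is then computed by a count of permutations and treated with the Perron–Frobenius theorem for matrices. The Newton–Noda analysis [7, 8] likewise starts from the tensor Perron–Frobenius theorem, and uses the theory of $M$-matrices.

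We reverse the order. We first differentiate the ratios $P_i(x)/x_i^d$ at an arbitrary positive vector, before any eigenvector is known. A sign argument shows that the resulting linear map from $\mathbb R^{n+1}$ to $\mathbb R^n$ has a line as its kernel, and so is onto. Surjectivity gives the eigenpair, and the description of the kernel gives nonsingularity. The only tools are calculus and the rank–nullity theorem.

Section 2 studies the ratios and obtains the eigenpair. Section 3 recalls the Newton algorithm, and Sect. 4 proves its convergence. In Sect. 5 we compare the proof with the earlier one and record the sources of its ideas.

Inequalities between vectors are componentwise, and $\mathbb R^n_{++}=\{x\in\mathbb R^n: x>0\}$. We write $e=(1,\dots,1)^T$ and $\partial_j=\partial/\partial x_j$, and $\|\cdot\|$ is the Euclidean norm.

## 2 A nonnegative homogeneous polynomial map and its ratio map

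We say that $x_j$ occurs in $P_i$ if it divides a monomial that has a positive coefficient in $P_i$. In that case $\partial_jP_i>0$ on $\mathbb R^n_{++}$.

**Definition 2.1** ([3]) The map $P$ is weakly irreducible if, for every nonempty proper subset $I$ of $N$,

$$x_j \text{ occurs in } P_i\quad\text{for some } i\in I \text{ and } j\notin I. \tag{2.1}$$

Taking $j=i_1$ in (1.1) shows that $P$ is weakly irreducible whenever $\mathcal A$ is irreducible.

Define the ratio map $r:\mathbb R^n_{++}\to\mathbb R^n$ by

$$r_i(x)=P_i(x)/x_i^d,\qquad i\in N.$$

It is constant along rays, so $r'(x)x=0$. Since $r_i(x)=P_i(x/x_i)$, we also have

$$0\le r_i(x)\le P_i(e)\quad\text{if } x_i \text{ is a largest coordinate of } x. \tag{2.2}$$

The next lemma is the key step.

**Lemma 2.1** *Let $P$ be weakly irreducible and $x>0$. The kernel of the linear map*

$$L_x:\mathbb R^n\times\mathbb R\to\mathbb R^n,\qquad L_x(z,t)=r'(x)z-te,$$

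*is the line spanned by $(x,0)$. In particular, $L_x$ is onto.*

*Proof* We know that $L_x(x,0)=0$. Let $L_x(z,t)=0$, where after a change of sign $t\le0$. Put $y=z-cx$ with $c=\min_i z_i/x_i$. Then $y\ge0$, the set $I=\{i:y_i=0\}$ is nonempty, and $r'(x)y=te$.

If $I\ne N$, take $i,j$ from (2.1). Since $y_i=0$, the denominator of $r_i$ is constant in the direction $y$. Hence

$$t=x_i^{-d}\sum_{l=1}^n\partial_lP_i(x)\,y_l\ \ge\ x_i^{-d}\,\partial_jP_i(x)\,y_j>0,$$

a contradiction. Thus $y=0$, which gives $z=cx$ and $t=0$. By rank–nullity, $L_x$ is onto. □

**Lemma 2.2** *If $P$ is weakly irreducible, then it has an eigenpair $(\mu,x)$ with $\mu\ge0$ and $x>0$.*

*Proof* Consider $\|r(x)-\mu e\|^2$ on the open set $\mathbb R^n_{++}\times\mathbb R$. At a minimizer its derivative vanishes, which says that $r(x)-\mu e$ is orthogonal to the range of $L_x$. By Lemma 2.1 we then have $r(x)=\mu e$, as required. It remains to find a minimizer.

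Take a minimizing sequence $(x^{(k)},\mu_k)$, with $x^{(k)}$ scaled so that its smallest coordinate is $1$. The vectors $r(x^{(k)})-\mu_ke$ are bounded. By (2.2) the numbers $\mu_k$ are bounded, and hence so are the vectors $r(x^{(k)})$. Pass to a subsequence along which $\mu_k$ converges and each coordinate of $x^{(k)}$ has a limit in $[1,\infty]$.

The set $I$ of coordinates with a finite limit is nonempty, because of the scaling. If $I\ne N$, take $i,j$ from (2.1). Then $P_i(x^{(k)})\to\infty$ while $x_i^{(k)}$ stays bounded, contradicting the boundedness of $r(x^{(k)})$. So $I=N$, and the limit is a minimizer. □

The usual comparison argument identifies this eigenpair.

**Lemma 2.3** *Let $P$ be weakly irreducible, and let $(\mu,x)$ be an eigenpair with $x>0$. Then every eigenpair $(\omega,v)$ satisfies $|\omega|\le\mu$. If $v>0$, then $\omega=\mu$ and $v$ is a multiple of $x$.*

*Proof* Write $|v|=(|v_1|,\dots,|v_n|)^T$. Multiply $v$ by a positive number so that $|v|\le x$ and $I=\{i:|v_i|=x_i\}$ is nonempty. For $i\in I$,

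$$|\omega|x_i^d=|P_i(v)|\le P_i(|v|)\le P_i(x)=\mu x_i^d, \tag{2.3}$$

so $|\omega|\le\mu$. If $v>0$, exchanging the two pairs gives $\omega=\mu$, and (2.3) gives $P_i(v)=P_i(x)$ for all $i\in I$. If $I\ne N$, then (2.1) would give an $i\in I$ with $P_i(v)<P_i(x)$. Hence $v=x$. □

## 3 The Newton algorithm for the largest eigenvalue

Following [10], fix $\sigma>0$, write $w=(x,\lambda)$, and consider the polynomial map

$$F(w)=\begin{pmatrix}P(x)+\sigma x^{[d]}-\lambda x^{[d]}\\[2pt] \frac1{d+1}\Big(1-\sum_{i=1}^n x_i^{d+1}\Big)\end{pmatrix}. \tag{3.1}$$

For $x>0$ its first $n$ components factor as

$$F_i(w)=x_i^d\,\big(r_i(x)+\sigma-\lambda\big),\qquad i\in N. \tag{3.2}$$

Let $P$ be weakly irreducible. By Lemmas 2.2 and 2.3, $F$ has exactly one zero $w^*=(x^*,\lambda^*)$ with $x^*>0$, and $\lambda^*-\sigma\ge0$ is the largest eigenvalue of $P$ in modulus. In particular $w^*\in\mathbb R^{n+1}_{++}$.

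**Algorithm 3.1** *Newton method* ([10])

*Step 0.* Choose $w_0$ and set $k=0$.

*Step 1.* Find $p_k$ from

$$F(w_k)+F'(w_k)p_k=0. \tag{3.3}$$

*Step 2.* Set $w_{k+1}=w_k+p_k$. Stop if $F(w_{k+1})=0$. Otherwise increase $k$ by one and return to Step 1.

If the algorithm stops, we continue the sequence as a constant one.

## 4 Convergence of the algorithm

**Lemma 4.1** *If $P$ is weakly irreducible, then $F'(w^*)$ is nonsingular.*

*Proof* Let $(z,t)$ lie in the kernel of $F'(w^*)$. The second factor in (3.2) vanishes at $w^*$, so by the product rule the first $n$ equations say that $L_{x^*}(z,t)=0$. By Lemma 2.1, $(z,t)=c(x^*,0)$ for some $c$. The last equation then reads $-c\sum_i(x_i^*)^{d+1}=0$, so $c=0$. □

We now obtain the main theorem of [10].

**Theorem 4.1** *Let $P$ be a nonnegative homogeneous polynomial map of degree $d\ge1$. Suppose that its associated semi-symmetric tensor is irreducible or, more generally, that $P$ is weakly irreducible. Then there are an open ball $S\subset\mathbb R^{n+1}_{++}$ centered at $w^*$ and a constant $\beta>0$ such that the following hold for every $w_0\in S$.*

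(1) *The iterates $w_k$ of Algorithm 3.1 are well defined, lie in $S$ and tend to $w^*$.*

(2) *$\|w_{k+1}-w^*\|\le\beta\|w_k-w^*\|^2$ for all $k\ge0$.*

*Proof* By Lemma 4.1, the Newton map $G(w)=w-F'(w)^{-1}F(w)$ is rational and has no pole on some closed ball $B\subset\mathbb R^{n+1}_{++}$ centered at $w^*$. Since $F(w^*)=0$, we have $G(w^*)=w^*$, and the product rule gives

$$G'(w^*)=E-F'(w^*)^{-1}F'(w^*)=0,$$

where $E$ is the identity matrix. By Taylor's theorem there is a $\beta>0$ with

$$\|G(w)-w^*\|\le\beta\|w-w^*\|^2,\qquad w\in B.$$

Let $S\subset B$ be an open ball centered at $w^*$ of radius at most $1/(2\beta)$. On $S$ the map $G$ at least halves the distance to $w^*$. Both assertions follow from $w_{k+1}=G(w_k)$. □

Ni and Qi also combine the Newton step with a line search for $f=\frac12\|F\|^2$.

**Algorithm 4.1** *Newton method with line search* ([10])

*Step 0.* Choose $\rho\in(0,\frac12)$, $\bar\sigma\in(\rho,1)$, $\delta\in(0,1)$ and $w_0>0$. Set $k=0$.

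*Step 1.* Take $p_k$ from (3.3) if this gives $-p_k^T\nabla f(w_k)\ge\delta\|p_k\|\,\|\nabla f(w_k)\|$. Otherwise take $p_k=-(F'(w_k)^TF'(w_k)+\tau_kE)^{-1}\nabla f(w_k)$, with $\tau_k$ chosen so that the inequality holds.

*Step 2.* Find $t_k\in(0,1]$ such that $w_{k+1}=w_k+t_kp_k$ satisfies $\nabla f(w_{k+1})^Tp_k\ge\bar\sigma\nabla f(w_k)^Tp_k$ and

$$w_{k+1}>0,\qquad f(w_{k+1})\le f(w_k)+\rho t_k\nabla f(w_k)^Tp_k. \tag{4.1}$$

*Step 3.* Stop if $f(w_{k+1})$ is within a given tolerance. Otherwise increase $k$ by one and return to Step 1.

Theorem 4.3 of [10] asserts quadratic convergence of this algorithm when full Newton steps are eventually accepted. It also assumes that $F'$ is Lipschitz continuous on a level set of $f$ and nonsingular at a limit point of the iterates. These two assumptions can be dropped.

**Theorem 4.2** *Let $\mathcal A$ be irreducible, and let $\{w_k\}$ be an infinite sequence generated by Algorithm 4.1. Suppose that there is a $k_0$ such that $p_k$ solves (3.3) and $t_k=1$ for all $k\ge k_0$. Then $w_k$ converges quadratically to $w^*$.*

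*Proof* For $k\ge k_0$, (3.3) gives $\nabla f(w_k)^Tp_k=-2f(w_k)$. By (4.1) we get $f(w_{k+1})\le(1-2\rho)f(w_k)$, and therefore $F(w_k)\to0$.

Write $w_k=(x^{(k)},\lambda_k)$. The last component of $F$ shows that the largest coordinate of $x^{(k)}$ is bounded and bounded away from zero. Applying (3.2) and (2.2) to that coordinate shows that $\lambda_k$ is bounded. So $\{w_k\}$ has a limit point $(x,\lambda)$, which is a zero of $F$ with $x\ge0$ and $x\ne0$.

If $I=\{i:x_i=0\}$ were nonempty, (1.1) would give an $i\in I$ with $F_i(x,\lambda)=P_i(x)>0$. Hence $x>0$ and $(x,\lambda)=w^*$. Thus $w_k\in S$ for some $k\ge k_0$, and Theorem 4.1 applies from that index on. □

*Remark* Theorem 4.2 keeps the assumption of [10] on full steps, and does not assert unconditional global convergence. The general line search statement $\nabla f(w_k)\to0$ of [10, Theorem 4.2] is not needed and is not reproved here.

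## 5 Comments

We have derived the Ni–Qi theorem from one lemma on the ratio map. If the eigenpair is quoted from the literature, as it is in [10], the whole proof consists of Lemma 2.1, Lemma 4.1 and the Taylor estimate in Theorem 4.1. Lemmas 2.2 and 2.3 make that quotation unnecessary.

For comparison, the matrix argument shows that a shift of the leading $n\times n$ block of $F'(w^*)$ is nonnegative and irreducible. It then needs a positive left Perron vector to eliminate $t$, and the simplicity of the Perron root to determine $z$. (The vector $x^*$, used on the left in [10, Lemma 4.1], need not be a left null vector of a nonsymmetric block.) Lemma 2.1 disposes of $t$ and $z$ with a single inequality. We also need neither a tensor formula for the Jacobian nor an explicit Lipschitz estimate.

The individual devices are classical:

- The ratios are those of Collatz and Wielandt [14].
- Lemma 2.1 is a discrete maximum principle. The matrix $(x_j\partial_jr_i(x))$ is the generator of an irreducible Markov chain, and the lemma corresponds to uniqueness in the value-determination equations of such a chain [5].
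- Bounding coordinates through strong connectivity, as in Lemma 2.2, follows Gaubert and Gunawardena [4].
- The comparison in Lemma 2.3 is standard; see [1] for tensors.
- Solving an equation by minimizing its squared residual, and deducing quadratic convergence from $G'(w^*)=0$, are textbook methods; see [12].

Newton-type methods under weak irreducibility were already treated in [8], and we do not claim that generality as new. The contribution is the simpler proof, in which the same maximum principle, valid at every positive vector, supplies both the eigenpair and the nonsingularity of the Jacobian.
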